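# Admissibility of Linear Fixed-Effects Estimators in Longitudinal Cluster Randomized and Quasi-Experimental Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks when the linear fixed-effects estimator of a treatment effect can be improved in mean squared error for *every* value of the cluster intercepts. In the normal linear model with covariance known up to scale and at least two residual degrees of freedom, the answer is decided by a rank computed from the randomization scheme. For completely randomized standard stepped-wedge and parallel-with-baseline trials with independent, homoskedastic normal cluster-period errors, the estimator is admissible among shift-equivariant estimators if and only if there are at most three clusters.

In that model, with a constant effect, at least three periods and at least four clusters, we give a closed-form mixed-effects estimator that is unbiased and strictly better whatever the intercepts. A retuned version remains better in quasi-experiments, provided the expected squared correlation between intercepts and treatment exposure has a known bound below one half. The constant one half cannot be improved in general. Restricted maximum likelihood fails to dominate with four or five clusters. It dominates once there are enough clusters, also for identically distributed, uncorrelated, continuous errors with all moments finite. Under a regression-to-the-mean condition, inadmissibility extends to serially correlated, heteroskedastic errors with bounded third moments.

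## 1 Introduction

### 1.1 Longitudinal cluster trials with few clusters

In stepped-wedge (SW), parallel-with-baseline (PB) and crossover trials, treatment varies both within and between clusters. The fixed-effects estimator removes each cluster's own level. The mixed-effects estimator (Hussey and Hughes, 2007) also uses a comparison of those levels.

Lee and Li (2026) studied the large-sample behavior of fixed-effects estimators in randomized and quasi-experimental trials, and proposed them as possibly the better choice. In randomized trials, their argument draws on a common concern: with few clusters, randomization may not balance the intercepts well enough to support a mixed model (Taljaard et al., 2016; Lee and Cheung, 2024). Their main simulations have six clusters and their case study has eight, so large-sample theory cannot settle the matter.

We pose the question in a finite-sample form that favors fixed effects. The intercepts are arbitrary constants. They may be skewed, contain outliers, or line up perfectly with one of the possible rollout orders. Can another estimator have smaller mean squared error (MSE) for all of them?

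### 1.2 Fixed effects, mixed effects and between-cluster information

Two lines of earlier work are closest. The first concerns the recovery of inter-block information (Yates, 1940). Shah (1964), Brown and Cohen (1974) and Taylor (1980) gave conditions under which a combined estimator beats the within estimator. They average over normally distributed intercepts, which is the assumption a fixed-effects analyst declines to make. Their conclusions do not carry over automatically: Corollary 2 shows that a standard estimator of this kind has unbounded risk over fixed intercepts. The model-robustness results of Wang et al. (2024) drop normality, but are asymptotic and do not give dominance.

The second line concerns Stein's (1956) phenomenon with nuisance parameters. Portnoy (1975) and Berger (1976) studied the estimation of one coordinate of a location vector, where inadmissibility can appear with three nuisance coordinates. Brown (1990) showed that least squares can be admissible given the regressors but inadmissible on average over normal regressors. Spiess (2017) obtained an unbiased improvement for a treatment effect with normal covariates. In our problem the nuisance regressors are fixed cluster indicators, and the only randomness in the design is a choice among finitely many allocations.

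The article makes three contributions. First, using the classical tools of this second line, we give an exact admissibility criterion for normal linear models under any randomization scheme. It yields a threshold of four clusters for equivariant estimation in balanced SW and PB trials. Second, for the balanced normal model with a constant effect, we prove an explicit risk bound for a closed-form mixed-effects estimator. This is our main result. It needs only one second-moment condition on assignment, so it covers randomized and quasi-experimental trials together. Third, we analyze restricted maximum likelihood (REML) uniformly over the intercepts, and give moment and covariance conditions under which inadmissibility survives without normality. Proofs are in the Appendix.

## 2 Notation and Assumptions

There are $m$ clusters and $J$ periods. A design is a list of $m$ treatment sequences, whose positions we call *slots*. An allocation $\omega$ matches clusters to slots and determines the treatment indicators $D_{ij}$. We use three standard designs:

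- **SW:** $J\ge3$, and equally many clusters start treatment in each of periods $2,\dots,J$.
- **PB:** half of the clusters start in period 2 and the rest are never treated.
- **Crossover:** $J$ is even, and half of the clusters follow each alternating sequence.

The intercepts are $\alpha=(\alpha_1,\dots,\alpha_m)^\top$, and $H=I_m-11^\top/m$ is the centering matrix.

**A1.** (*Normal fixed-effects model*) Given $\omega$, the outcome vector is $Y\sim N(Q_\omega\theta,\sigma^2\Gamma_\omega)$. The matrix $Q_\omega$ has full column rank, and $\Gamma_\omega$ is known and positive definite. The scale $\sigma>0$ is unknown. The unrestricted vector $\theta$ contains $\alpha$, the period effects, the treatment effects and any covariate coefficients.

**A2.** (*Balanced case*) The data are cluster-period means
$$Y_{ij}=\alpha_i+\beta_j+TE_{ij}+\epsilon_{ij},\qquad \beta_1=0,\tag{1}$$
with $\epsilon_{ij}$ independent $N(0,\sigma^2)$ variables, independent of $\omega$.

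**A3.** (*Randomization*) The allocation has a known distribution $P$ that does not depend on the parameters. Randomization is *complete* if $P$ is uniform.

**A4.** (*Bounded confounding*) The distribution of $\omega$ may be unknown and may depend on $\alpha$, but $E[R^2]\le1/q$ for a known $q$. Here $R$ is the sample correlation between $\alpha_i$ and the exposure $\bar D_{i\cdot}=J^{-1}\sum_jD_{ij}$, with $R=0$ if the intercepts are equal.

Assumption A1 allows unequal cluster-period sizes and individual covariates. Assumption A2 is a special case. It holds when cluster-period sizes are equal and there are independent normal cluster-period and individual errors, both with unknown variance.

As in Lee and Li (2026), $TE_{ij}$ is zero in untreated cells. In treated cells it may be constant, duration-specific, period-specific, or saturated in period and duration. For the last two structures the final SW period is dropped.

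The target $\Delta=\ell^\top\theta$ is a nonzero linear combination of the treatment effect parameters. Let $\hat\theta$ be the generalized least squares (GLS) estimator under A1, and let $\hat\Delta_{FE}=\ell^\top\hat\theta$. The corresponding residual sum of squares is $S$, with $\nu$ degrees of freedom.

Every MSE and coverage probability averages over the errors and the allocation, with $\alpha$ fixed. An inequality that holds for every $\alpha$ therefore also holds for intercepts drawn, independently of the errors, from any super-population. An estimator is *admissible* in a class if no member has MSE that is nowhere larger and somewhere smaller.

Let $\mathcal E$ be the subspace of parameter vectors whose $m$ intercepts are equal. An estimator $\delta$ is *equivariant* if
$$\delta(Y+Q_\omega e,\omega)=\delta(Y,\omega)+\ell^\top e\qquad\text{for all }e\in\mathcal E.$$
Linear fixed-effects and mixed-effects estimators with this mean structure are equivariant. The requirement excludes gains obtained by shrinking the treatment effect toward a favored value.

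## 3 Admissibility of the linear fixed-effects estimator

Define the *rank of the randomization* as
$$k=\dim\operatorname{span}\{\operatorname{Cov}(H\hat\alpha,\hat\Delta_{FE}\mid\omega):P(\omega)>0\}.$$
It can be computed without the outcomes.

**Theorem 1.** *Assume A1 and A3.*

*(a) If $k\le2$, every equivariant estimator whose MSE is nowhere larger than that of $\hat\Delta_{FE}$ equals $\hat\Delta_{FE}$ almost surely.*

*(b) If $k\ge3$ and $\nu\ge2$, some equivariant estimator has strictly smaller MSE at every $(\theta,\sigma)$.*

*(c) Under the conditions of (b), fix a confidence level. The fixed-effects $t$ interval can be recentered at an equivariant estimator, with its length unchanged, so that its coverage is strictly higher at every $(\theta,\sigma)$.*

*Parts (a) and (b) hold for the class of all estimators if $H\hat\alpha$ is replaced by $\hat\theta$ in the definition of $k$.*

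**Corollary 1.** *Assume A2 and complete randomization. In a standard SW or PB design, take any of the four treatment effect structures, and let $\Delta$ be any weighted average of its parameters with nonnegative weights. Then $\hat\Delta_{FE}$ is admissible among equivariant estimators if and only if $m\le3$. In a standard crossover design with a constant effect, it is admissible for every $m$.*

The mechanism is as follows. The error of $\hat\Delta_{FE}$ is correlated with the errors of the fitted intercepts along one direction. Randomization spreads that direction over all $m-1$ intercept contrasts. Averaging over allocations thus turns a scalar problem into the joint estimation of $m-1$ means, where shrinkage helps from dimension three onward.

For a single fixed allocation, either version of the rank is at most one. So if nothing is known about assignment, the fixed-effects estimator cannot be uniformly improved.

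## 4 Mixed-effects estimators that dominate fixed effects

Now take $TE_{ij}=\Delta D_{ij}$ in (1). Write
$$x_{ij}=D_{ij}-\bar D_{i\cdot}-\bar D_{\cdot j}+\bar D_{\cdot\cdot},\qquad d_i=\sqrt J(\bar D_{i\cdot}-\bar D_{\cdot\cdot}).$$
Let $I_W=\sum x_{ij}^2$ and $I_B=\sum d_i^2$, both assumed positive, and let $r=I_B/I_W$. Then $r=(J-1)/(J+1)$ in a standard SW design and $r=J-1$ in a standard PB design. The within and between estimators are
$$\hat\Delta_{FE}=I_W^{-1}\sum_{i,j} x_{ij}Y_{ij},\qquad \hat\Delta_B=I_B^{-1}\sqrt J\sum_i d_i\bar Y_{i\cdot}.$$
The GLS estimator in a random-intercept model with intercept variance $\tau^2$ is
$$\hat\Delta(t)=\frac{t\hat\Delta_{FE}+r\hat\Delta_B}{t+r},\qquad t=1+J\tau^2/\sigma^2.$$

Let $t_\alpha=1+Js_\alpha^2/\sigma^2$, where $s_\alpha^2=|H\alpha|^2/(m-1)$. Under complete randomization, the MSE of $\hat\Delta(t)$ relative to $\hat\Delta_{FE}$ is $(t^2+rt_\alpha)/(t+r)^2$. The best constant is therefore $t=t_\alpha$. It reduces the MSE by the fraction $r/(t_\alpha+r)$, which we call the *oracle gain*.

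We estimate $t$ from the spread of the fitted intercepts. With $N=J|H\hat\alpha|^2$ and $\nu=(m-1)(J-1)-1$, put
$$\hat\sigma^2=\frac S{\nu+2},\qquad \hat t_q=\max\Big\{1,\ \frac{N/\hat\sigma^2+5r}{q-2}\Big\}.$$

**Theorem 2.** *Assume A2 with a constant effect, $m\ge4$ and $J\ge3$.*

*(a) If A4 holds with $2<q\le m-1$, then for every $\alpha$ and $\sigma$,*
$$\frac{\operatorname{MSE}\{\hat\Delta(\hat t_q)\}}{\operatorname{MSE}(\hat\Delta_{FE})}\le1-\frac{\nu}{\nu+2}\cdot\frac{(q-2)^2}{q}\cdot\frac{r}{(m-1)t_\alpha+(q+4)r}<1.\tag{2}$$

*(b) For $q>2$ and every data set,*
$$|\hat\Delta(\hat t_q)-\hat\Delta_{FE}|\le\frac{q-2}{2\sqrt{q+3}}\cdot\frac{\hat\sigma}{\sqrt{I_W}}.$$

*(c) Suppose that two allocations have orthogonal vectors $d$, as in any standard SW or PB design with $m$ divisible by four. Then $\hat\Delta_{FE}$ is admissible among equivariant estimators over all parameters and assignment distributions satisfying A4 with $q=2$.*

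Thus randomization is not essential. It suffices that exposure explains, on average, at most a known fraction below one half of the variance of the intercepts. Part (b) limits the damage if that bound is wrong.

**Corollary 2.** *Assume A2 with a constant effect, complete randomization, and a standard SW or PB design with $m\ge4$ and $J\ge3$.*

*(a) Inequality (2) holds with $q=m-1$, and $\hat\Delta(\hat t_{m-1})$ is unbiased. For every $\alpha$, it attains at least the fraction*
$$\frac{\nu}{\nu+2}\cdot\frac{(m-3)^2}{(m-1)(m+3)}$$
*of the oracle gain.*

*(b) If $m\ge11$, the choice $\hat t=\max[1,\nu N/\{(m-1)S\}]$ also has smaller MSE than $\hat\Delta_{FE}$ for every $\alpha$.*

*(c) Let $W$ be the residual sum of squares from regressing $\sqrt J\bar Y_{i\cdot}$ on $d_i$ and a constant. For every $m$, the choice $\hat t=\max[1,\nu W/\{(m-2)S\}]$ has MSE that is unbounded in $\alpha$.*

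The choice in (b) is Amemiya's (1971) moment estimator with degrees-of-freedom corrections. The choice in (c) is that of Swamy and Arora (1972). It fails because, when the intercepts happen to line up with exposure, it mistakes their spread for a treatment effect.

## 5 Beyond the normal model

### 5.1 Restricted maximum likelihood

Let $\hat\Delta_{REML}=\hat\Delta(\hat t)$, where $\hat t\ge1$ globally maximizes the profiled restricted likelihood of the normal random-intercept model for the cluster-period means.

**Theorem 3.** *Consider (1) with a constant effect, complete randomization, $m\ge4$, and a standard SW or PB design with $J$ fixed. Let the vectors $(\epsilon_{i1},\dots,\epsilon_{iJ})/\sigma$ be independent of $\omega$ and of each other. Suppose they share a fixed law with a density, mean zero, identity covariance and all moments finite.*

*(a) There is a constant $K$, free of $m$ and $\alpha$, such that*
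$$\left|\frac{\operatorname{MSE}(\hat\Delta_{REML})}{\operatorname{MSE}(\hat\Delta_{FE})}-1+\frac r{t_\alpha+r}\right|\le\frac K{\sqrt m}\cdot\frac r{t_\alpha+r}.$$
*In particular, for $m>K^2$, REML has smaller MSE for every $\alpha$.*

*(b) If the errors are normal and $m$ is fixed, then as $t_\alpha\to\infty$,*
$$\frac{\operatorname{MSE}(\hat\Delta_{REML})}{\operatorname{MSE}(\hat\Delta_{FE})}=1+\frac{r\{8-(m-5)(\nu-2)\}}{\nu(m-1)t_\alpha}+O(t_\alpha^{-3/2}).$$
*Hence REML does not dominate if $(m-5)(\nu-2)<8$, and in particular if $m$ is 4 or 5.*

The remainder in (a) is proportional to the gain itself. This is what makes the conclusion uniform, since the gain vanishes as the intercepts spread out. The condition in (b) resembles Shah's (1964) condition for incomplete block designs.

### 5.2 Serial correlation and heteroskedasticity

Let $Y_{ij}(z)$ be the potential cluster-period mean under sequence $z$, and let $\lambda_j=\bar D_{\cdot j}(1-\bar D_{\cdot j})$ be the overlap weights.

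**A5.** (*Regression to the mean*) We have $Y_{ij}(z)=\alpha_i+\beta_j(z)+\epsilon_{ij}(z)$, where the period-1 terms do not depend on $z$. The errors have mean zero, are independent across clusters and of $\omega$, and satisfy $E|\epsilon_{ij}(z)|^3\le K_0$. The covariances $\psi_i(j)=\operatorname{Cov}\{\epsilon_{i1},\epsilon_{ij}(z)\}$ do not depend on $z$. Finally, the quantities
$$\kappa_i=\frac1J\sum_j\psi_i(j)-\frac{\sum_j\lambda_j\psi_i(j)}{\sum_j\lambda_j}$$
satisfy $(m-1)\bar\kappa-2\max_i\kappa_i\ge\delta_0>0$.

If the $\kappa_i$ share a value $\kappa$, the last condition reads $(m-3)\kappa\ge\delta_0$. In a PB design, $\kappa_i>0$ when $\psi_i(1)$ exceeds the average of the later covariances. In an SW design, $\kappa_i>0$ when $\psi_i(j)$ is convex and not affine in $j$. Both cases include nested exchangeable and exponentially decaying correlation. Random treatment effects uncorrelated with the baseline error leave $\kappa_i$ unchanged.

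**Theorem 4.** *Consider a completely randomized standard SW or PB design with $m\ge4$. Let $\hat\Delta_{FE}$ be the constant-effect estimator of Section 4, and let $y=H(Y_{11},\dots,Y_{m1})^\top$. There are $a,b>0$, depending only on the design, $K_0$ and $\delta_0$, such that*
$$\hat\Delta_{FE}+\frac{a\,d^\top y}{|y|^2+b}$$
*has the same expectation as $\hat\Delta_{FE}$ and strictly smaller variance, for every $\alpha$ and every law satisfying A5.*

The treatment effect structure need not be correctly specified here. Under period-specific effects, both estimators are unbiased for the overlap-weighted average effect of Lee and Li (2026).

Some condition on the covariance is necessary. Appendix E gives a normal error law with $\kappa_i=0$ under which $\hat\Delta_{FE}$ is admissible for every $m$.

## 6 Numerical illustration

Table 1 evaluates the bounds of Theorem 2 for a completely randomized four-period SW design, with $r=3/5$ and $q=m-1$. For orientation, 25 individuals per cluster-period and an exchangeable intracluster correlation of 0.01 correspond to $t_\alpha\approx2$.

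**Table 1.** Guaranteed reduction in MSE relative to fixed effects, rounded down. The last column bounds the distance between the two estimates in fixed-effects standard errors.

| Clusters | $t_\alpha=1$ | $t_\alpha=2$ | $t_\alpha=5$ | Distance |
|---|---|---|---|---|
| 6 | 9.0% | 6.1% | 3.1% | 0.54 |
| 12 | 20.7% | 13.4% | 6.4% | 1.21 |
| 24 | 28.5% | 17.9% | 8.5% | 2.06 |
| Oracle gain | 37.5% | 23.0% | 10.7% | |

## 7 Discussion

In balanced normal SW and PB trials, neither a small number of clusters nor distrust of a random-intercept distribution protects the fixed-effects estimator from uniform improvement. Four completely randomized clusters are enough. The estimator remains admissible when assignment is unrestricted, which supports its use in quasi-experiments where confounding cannot be bounded.

Several limitations apply. The guarantees average over allocations, and Theorem 1(a) shows that no improvement can hold for each allocation separately. The gains are small when intercepts vary widely. Theorems 1(b), 1(c) and 4 establish that an improvement exists without showing that it is large. We have not found the smallest number of clusters at which REML dominates. Finally, the results concern the identity link, and they do not justify the usual model-based standard errors of mixed models in small trials.

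# Appendix

Throughout, $K$ denotes a finite constant that may change between uses.

## A An expansion

The following is a form of the expansion used by Stein (1956) and Brown (1966).

**Lemma 1.** *Let $G_b(y)=y/(|y|^2+b)$ with $b>0$. Fix $\mu$ and put $L=|\mu|^2+b$. Let $f$ be a bounded random vector, and let the scalar $\xi$ and the vector $\eta$ have finite third moments. Suppose $E[\xi f]=0$, and put $C=E[\xi\eta f^\top]$. Then*
$$L\,E[\xi f^\top G_b(\mu+\eta)]\ge\operatorname{tr}C-\frac{2\mu^\top C\mu}{L}-\frac{E[|\xi||f||\eta|^2]}{\sqrt b},$$
$$L\,E[\{f^\top G_b(\mu+\eta)\}^2]\le2E[|f|^2(1+|\eta|^2/b)].$$

*Proof.* The vector $G_b(y)$ consists of the leading coordinates of $v/|v|^2$ at $v=(y,\sqrt b)$. Identify a plane containing $v=(\mu,\sqrt b)$ and $h=(\eta,0)$ with $\mathbb C$. There the map $v\mapsto v/|v|^2$ is the conjugate of $1/v$, and
$$\frac1{v+h}=\frac1v-\frac h{v(v+h)}=\frac1v-\frac h{v^2}+\frac{h^2}{v^2(v+h)}.$$
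Since $|v|^2=L$ and $|v+h|\ge\sqrt b$, we get $|G_b(\mu+\eta)|\le(1+|\eta|/\sqrt b)/\sqrt L$ and
$$\Big|G_b(\mu+\eta)-G_b(\mu)-\frac\eta L+\frac{2\mu\mu^\top\eta}{L^2}\Big|\le\frac{|\eta|^2}{L\sqrt b}.$$
Taking expectations gives both claims. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $V_\omega=(Q_\omega^\top\Gamma_\omega^{-1}Q_\omega)^{-1}$ and $c_\omega=V_\omega\ell$. Let $\bar c_\omega$ be the projection of $c_\omega$ on $\mathcal E^\perp$. The vectors $\bar c_\omega$ with $P(\omega)>0$ span a space $\mathcal L$ of dimension $k$. In this appendix $X=\hat\Delta_{FE}-\Delta$. The proofs of (a) and (b) apply unchanged with $\mathcal E=\{0\}$, which gives the last sentence of the theorem.

**Part (a).** Fix $\sigma=1$, and suppose that the equivariant estimator $\hat\Delta_{FE}+g$ is nowhere worse. Then $\rho(\theta)=E_\theta g^2$ is finite, so $h_\omega(\theta)=E_\theta[g\mid\omega]$ is smooth. By equivariance, $h_\omega$ is constant along $\mathcal E$. The score for $\theta$ is $V_\omega^{-1}(\hat\theta-\theta)$, so
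$$E_\theta[gX\mid\omega]=c_\omega^\top\nabla h_\omega=\bar c_\omega^\top\nabla h_\omega.$$
The MSE inequality therefore gives
$$\sum_\omega P(\omega)h_\omega^2\le\rho\le-2\sum_\omega P(\omega)\bar c_\omega^\top\nabla h_\omega.$$

If $k=0$, then $\rho=0$. Otherwise, multiply by $\varphi^2$, with $\varphi$ Lipschitz and compactly supported on $\mathcal L$, and integrate by parts over $\mathcal L$. The Cauchy–Schwarz inequality yields
$$\int\varphi^2\rho\le4\max_\omega|\bar c_\omega|\Big(\int\varphi^2\rho\Big)^{1/2}\Big(\int|\nabla\varphi|^2\Big)^{1/2}.$$
The functions $\varphi_n(\theta)=(1-\log_+|\theta|/\log n)_+$ equal one on the unit ball, and $\int|\nabla\varphi_n|^2\to0$ in dimensions one and two. Hence $\rho(\theta)=0$ for some $\theta$. All laws in the model have the same null sets, so $g=0$ almost surely under each.

**Part (b).** Choose a matrix $M$ with $k$ rows in $\mathcal L$ such that $f_\omega=Mc_\omega$ satisfies $E[f_\omega f_\omega^\top]=I_k$. Write $M\hat\theta=\mu+\eta$ with $\mu=M\theta$. For $a>0$ and $b\ge1$, put
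$$g=-aSf_\omega^\top G_{bS}(M\hat\theta).$$
Then $\hat\Delta_{FE}+g$ is equivariant. Since $g$ scales with the data, we may take $\sigma=1$.

The variable $S\sim\chi^2_\nu$ is independent of $(\omega,X,\eta)$, and $E[X\eta\mid\omega]=f_\omega$. Given $S$, Lemma 1 applies with $\xi=X$ and $C=I_k$. As $k\ge3$,
$$E[2Xg+g^2\mid S]\le\frac{aS}{|\mu|^2+bS}\big\{-2+K(bS)^{-1/2}+Ka(1+S)\big\},\tag{3}$$
with $K$ free of $a,b,\mu,S$. The factor before the braces, divided by its value at $S=1$, lies between $\min(1,S)$ and $1+S$. The MSE difference is thus at most a positive multiple of
$$-2E\min(1,S)+Kb^{-1/2}E[(1+S)S^{-1/2}]+KaE(1+S)^2.$$
These expectations are finite because $\nu\ge2$. The sum is negative for large $b$ and small $a$.

**Part (c).** Let $v_\omega=\ell^\top c_\omega$. The half-length of the interval is $\varrho\sqrt{v_\omega}$, where $\varrho$ is the $t$ quantile times $\sqrt{S/\nu}$. Because $\ell\notin\mathcal L$, the conditional law of $X$ given $(\omega,S,\eta)$ is normal with a positive variance depending only on $\omega$. Therefore
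$$\Pi(s)=\Pr(|X+s|>\varrho\sqrt{v_\omega}\mid\omega,S,\eta)$$
has uniformly bounded first and second derivatives.

Use the correction $g$ of part (b) with $f_\omega$ replaced by $v_\omega f_\omega$. It changes the noncoverage probability by at most $E[\xi g]+KEg^2$, where $\xi=\Pi'(0)$. By symmetry, $E[\xi\mid\omega,S]=0$. Since $E[\eta\mid X,\omega]=f_\omega X/v_\omega$,
$$E[\xi\eta\mid\omega,S]=\frac{f_\omega}{v_\omega}\,\frac{d}{ds}E\big[X1\{|X+s|>\varrho\sqrt{v_\omega}\}\mid\omega,S\big]\Big|_{s=0}=\frac{2\varrho\phi(\varrho)}{v_\omega}f_\omega,$$
where $\phi$ is the standard normal density. Lemma 1 applies with $C=2\varrho\phi(\varrho)I_k$. It gives the bound (3) with $-2$ replaced by $-2\varrho\phi(\varrho)$, and the same averaging over $S$ completes the proof. ∎

**Proof of Corollary 1.** The weights that $\hat\Delta_{FE}$ puts on the cells are $Q_\omega c_\omega$. They have the form $w_{ij}=a_i+b_j+\tau_{ij}$, built from the intercept, period and treatment components of $c_\omega$. Since $Q_\omega^\top w=\ell$, all rows and columns of $w$ sum to zero. Also, the sum of $w$ over the cells carrying a treatment parameter equals the weight of that parameter in $\Delta$.

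Changing the allocation permutes $a$. If $a$ is not constant, its centered permutations span $1^\perp$, so $k=m-1$. Suppose that $a$ is constant in an SW or PB design, and absorb it into $b$. Each structure gives a contradiction.

- *Constant effect.* Rows have different numbers of treated cells, so the row sums force $\tau=0$. The column sums then give $w=0$.
- *Period-specific or saturated effects, and duration-specific effects in a PB design.* The untreated cells of period $j$ each have weight $b_j$, and they sum to minus the total weight of that period in $\Delta$. So every $b_j\le0$ and some $b_j<0$. A cluster untreated in all analyzed periods then has a negative row sum.
- *Duration-specific effects in an SW design.* The row sums force $\tau_s=0$ for durations $s\ge2$. The column sums give $b_j=-\tau_1/(J-1)$ for $j\ge2$. Durations 1 and 2 then have weights of opposite sign unless $\tau_1=0$, in which case $w=0$.

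Hence $k=m-1$. Counting parameters shows that $\nu\ge2$ in each case when $m\ge4$, so Theorem 1 applies. In a crossover design all exposures are equal, so $a$ is constant and $k=0$. ∎

## C Proofs of Theorem 2 and Corollary 2

### C.1 Canonical form

By scaling, take $\sigma=1$. Put $p=m-1$ and
$$X=\sqrt{I_W}(\hat\Delta_{FE}-\Delta),\qquad u=d/|d|,\qquad \mu=\sqrt JH\alpha,\qquad U=\mu+\zeta,$$
where $\zeta=\sqrt JH(\bar\epsilon_{i\cdot})_{i\le m}$. Then $\sqrt JH\hat\alpha=U-\sqrt rXu$. Define
$$A=u^\top U,\qquad T=A-\sqrt rX=\sqrt{I_B}(\hat\Delta_B-\hat\Delta_{FE}).$$
We have $W=|U|^2-A^2$ and $N=T^2+W$. With $\gamma=1/(\hat t+r)$,
$$\sqrt{I_W}\{\hat\Delta(\hat t)-\Delta\}=X+\sqrt r\gamma T.\tag{4}$$

Under A2, given $\omega$, the variables $X\sim N(0,1)$, $S\sim\chi^2_\nu$ and $U\sim N(\mu,H)$ come from orthogonal projections of the errors. Their joint law does not depend on $\omega$. So $X,S,U,u$ are mutually independent. Also $E|U|^2=pt_\alpha$, and A4 says that $E(u^\top\mu)^2\le|\mu|^2/q$.

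### C.2 Two lemmas

**Lemma 2.** *Assume A2 and A4 with $2<q\le p$. Let $\gamma=a\hat\sigma^2/F$, where $F=N+br\hat\sigma^2$, $a>0$ and $\max(3,q)\le b\le\nu+2$. Then*
$$E(X+\sqrt r\gamma T)^2-1\le\frac{ar\nu}{\nu+2}\,E\left[\frac{(a+4)/q}{|U|^2+(2b-q-2)r}-\frac2{|U|^2+(b+1)r}\right].$$

*Proof.* Gaussian integration by parts in $X$ shows that the left side equals
$$rE[\gamma^2T^2-2\partial_T(\gamma T)]=ar\,E\Big[\hat\sigma^2\Big\{(a\hat\sigma^2+4)\frac{T^2}{F^2}-\frac2F\Big\}\Big].$$
Let $\tilde E$ denote expectation with the law of $S$ changed to $\chi^2_{\nu+2}$. Then $E[\hat\sigma^2(\cdot)]=\frac\nu{\nu+2}\tilde E[\cdot]$ and $\tilde E\hat\sigma^2=1$. Since $\hat\sigma^2$ increases and $F^{-2}$ decreases in $S$, the expression is at most
$$\frac{ar\nu}{\nu+2}\big\{(a+4)\tilde E[T^2/F^2]-2\tilde E[1/F]\big\}.\tag{5}$$
Given $(U,u)$, we have $T\sim N(A,r)$. Jensen's inequality gives
$$\tilde E[1/F\mid U,u]\ge\{|U|^2+(b+1)r\}^{-1}.\tag{6}$$

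For the other term, write $F^{-2}=\int_0^\infty se^{-sF}ds$. Put $v=s/(1+2rs)$ and $z=1-2rv=(1+2rs)^{-1}$. Direct calculation gives
$$E[T^2e^{-sT^2}\mid U,u]=(A^2z^{5/2}+rz^{3/2})e^{-vA^2}.$$
Because $b\le\nu+2$, Bernoulli's inequality gives
$$\tilde Ee^{-sbr\hat\sigma^2}=\Big(1+\frac{2rsb}{\nu+2}\Big)^{-(\nu+2)/2}\le z^{b/2}.$$
Also $e^{-sW}\le e^{-vW}$ and $s\,ds=vz^{-3}dv$. Hence
$$\tilde E[T^2/F^2\mid U,u]\le\int_0^{1/(2r)}v\big\{A^2z^{(b-1)/2}+rz^{(b-3)/2}\big\}e^{-v|U|^2}dv.\tag{7}$$

The allocation enters this bound only through the factor $A^2$. Weighting the law of $U$ by $e^{-v|U|^2}$ turns it into $N\{\mu/(1+2v),H/(1+2v)\}$. So A4 and $q\le p$ imply
$$qE[A^2e^{-v|U|^2}]\le E[|U|^2e^{-v|U|^2}].$$
Insert this in (7) and integrate the first term by parts in $v$. The boundary terms vanish, and
$$q\tilde E[T^2/F^2]\le E\int_0^{1/(2r)}z^{(b-3)/2}\{1-(b+1-q)rv\}e^{-v|U|^2}dv.$$
Applying $1-x\le e^{-x}$ to both factors bounds the right side by $E\{|U|^2+(2b-q-2)r\}^{-1}$. Combine this with (5) and (6). ∎

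The next lemma is the familiar positive-part argument.

**Lemma 3.** *Under A2, if $\hat t\ge0$ is a function of $(T^2,W,S)$, replacing it by $\max(1,\hat t)$ does not increase the MSE.*

*Proof.* Condition on $u$ and let $\mu_u=u^\top\mu$. Then $T\sim N(\mu_u,1+r)$, independently of $(W,S)$. The variable $\xi=X+\sqrt r(T-\mu_u)/(1+r)$ has mean zero and is independent of $(T,W,S)$. The error (4) equals
$$\xi+\frac{\sqrt r}{1+r}(\mu_u-\chi T),\qquad\chi=\frac{\hat t-1}{\hat t+r}.$$
Truncation replaces $\chi$ by $\max(\chi,0)$. This reduces the MSE by a positive multiple of $E[(\chi^2T^2-2\chi\mu_uT)1\{\chi<0\}]$, which is nonnegative because $E[\mu_uT\mid T^2]\ge0$. ∎

### C.3 Proof of Theorem 2

**(a)** Without truncation, $\hat t_q$ corresponds to $a=q-2$ and $b=q+3$. Since $J\ge3$ and $m\ge4$, we have $\nu\ge m$, so $b\le\nu+2$. Both denominators in Lemma 2 equal $|U|^2+(q+4)r$, and its bound becomes
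$$-\frac{r\nu}{\nu+2}\cdot\frac{(q-2)^2}q\,E\frac1{|U|^2+(q+4)r}.$$
Jensen's inequality and Lemma 3 give (2).

**(b)** Truncation only decreases $\gamma$. Apply $F\ge2|T|\hat\sigma\sqrt{(q+3)r}$ to the term $\sqrt r\gamma T$ in (4).

**(c)** By relabeling clusters, every allocation has a partner whose vector $d$ is orthogonal to its own. Choose between the two with equal probability. Bessel's inequality gives $E[R^2]\le1/2$ for every $\alpha$. This scheme has $k=2$, because $\operatorname{Cov}(H\hat\alpha,\hat\Delta_{FE}\mid\omega)$ is proportional to $d$. By Theorem 1(a), an equivariant estimator that is nowhere worse equals $\hat\Delta_{FE}$ almost surely on both allocations, and hence on all allocations.

In a standard design with $m$ divisible by four, the entries of $d$ split into blocks $(a,-a,b,-b)$. Rearranging each as $(b,-b,-a,a)$ gives an orthogonal vector. ∎

### C.4 Proof of Corollary 2

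**(a)** Complete randomization gives $E[uu^\top]=H/p$, so A4 holds with $q=p$. The stated fraction follows from (2), since $pt_\alpha+(p+4)r\le(p+4)(t_\alpha+r)$. In a standard design, $u$ and $-u$ have the same law. The map $(X,u)\mapsto(-X,-u)$ preserves $(T^2,W,S)$ and reverses the sign of (4), which proves unbiasedness.

**(b)** Without truncation, this choice corresponds to $a=b=p+j$, where $j=2p/\nu\in(0,2]$. The conditions of Lemma 2 hold with $q=p$. Since $2b-p-2\le b+1$, the expression inside its expectation is negative for all $U$ if $(b+4)(b+1)<2p(2b-p-2)$. This is equivalent to
$$p^2-9p-4+j(2p-j-5)>0,$$
which holds for $p\ge10$. Now apply Lemma 3.

**(c)** Let $u_0$ be a possible value of $u$, and take $\mu=cu_0$. On the event $u=u_0$, the variable $\gamma>0$ does not depend on $c$, while $T=c+u_0^\top\zeta-\sqrt rX$. By Fatou's lemma, the second moment of (4) tends to infinity with $c$. ∎

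## D Proof of Theorem 3

We keep the notation of C.1, whose algebraic identities do not need normality. Put $\eta=\zeta-\sqrt rXu$ and $\hat v=S/\nu$. Then $N=|\mu+\eta|^2$, $T=u^\top(\mu+\eta)$, and the MSE ratio minus one equals
$$rE[\gamma^2T^2]+2\sqrt rE[\gamma XT].\tag{8}$$
Write $\xi=O_*(a)$ if $(E|\xi|^n)^{1/n}\le K_na$ for every $n$, with $K_n$ free of $m$ and $\alpha$. By Hölder's inequality these bounds multiply.

**Step 1: moments.** The Marcinkiewicz–Zygmund inequality for independent sums, applied given $\omega$, yields
$$X,\ u^\top\zeta=O_*(1),\qquad\mu^\top\eta=O_*(|\mu|),\qquad|\eta|^2/p,\ \hat v=1+O_*(m^{-1/2}).$$
For the last pair, $|\eta|^2$ and $S$ each differ by $O_*(1)$ from a sum of $m$ independent, identically distributed terms. It follows that
$$N/p=t_\alpha+O_*(\sqrt{t_\alpha/m}).\tag{9}$$

Next, pair slots with opposite values of $d$; any leftover slot has $d=0$. Given which two clusters occupy each pair, $u^\top\mu$ is a sum with independent fair signs. Its squared coefficients total at most $2|\mu|^2\max_iu_i^2\le K|\mu|^2/m$. Khintchine's inequality gives $T=O_*(\sqrt{t_\alpha})$.

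**Step 2: a bound on $\gamma$.** Under the working model, $S/\sigma^2$, $W/(\sigma^2t)$ and $T^2/\{\sigma^2(t+r)\}$ are independent chi-squared variables with $\nu$, $p-1$ and one degrees of freedom. So $\hat t$ minimizes
$$\Lambda(t)=(p-1)\log t+\log(t+r)+(\nu+p)\log\Big(S+\frac Wt+\frac{T^2}{t+r}\Big)$$
over $t\ge1$. Here $S>0$ almost surely. If $t_1=N/S>1$, then
$$p\log\hat t+(\nu+p)\log\frac{St_1}{(1+r)\hat t}\le\Lambda(\hat t)\le\Lambda(t_1)\le p\log\{(1+r)t_1\}+(\nu+p)\log(2S).$$
Since $p/\nu\le3/2$, this gives $N/S\le K\hat t$. The same bound is trivial when $N\le S$. Thus $\gamma N/p\le K\hat v$. Together with $\gamma\le1$ and $|\mu|^2\le2N+2|\eta|^2$, it gives $\gamma=O_*(1/t_\alpha)$.

**Step 3: the likelihood equation.** With $w=t/(t+r)$, the derivative $\Lambda'(t)$ has the sign of $\hat vt-B(t)$, where
$$B(t)=\frac{(\nu+1-w)W+w\{\nu w-(p-1)(1-w)\}T^2}{\nu(p-1+w)}.$$
Therefore $\hat v\hat t=\max\{\hat v,B(\hat t)\}$. At $w=1$ the fraction equals $N/p$, and at $t=\hat t$ we have $1-w=r\gamma$. Hence
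$$|B(\hat t)-N/p|\le K\gamma(W/m^2+T^2/m)=O_*(1/m).\tag{10}$$

**Step 4: part (a).** Put $t_0=\max(1,t_\alpha/\hat v)$, $\gamma_0=1/(t_0+r)$ and $\gamma_\alpha=1/(t_\alpha+r)$. Note that $\gamma_0/\hat v\le1/t_\alpha$. By (9) and (10),
$$|\gamma-\gamma_0|\le\gamma\,|B(\hat t)-t_\alpha|/t_\alpha=O_*(t_\alpha^{-3/2}m^{-1/2}).$$
Similarly, $|\gamma_0-\gamma_\alpha|\le\gamma_\alpha|\hat v-1|$. Since $ET^2=t_\alpha+r$,
$$E[\gamma^2T^2]=\gamma_\alpha+O(\gamma_\alpha m^{-1/2}).$$

Now index the errors by slot rather than by cluster. The reindexed errors are independent of $\omega$, and they determine $(X,S)$. The variable $u^\top\mu$ is a function of $\omega$ with mean zero, so $E[\gamma_0Xu^\top\mu]=0$ exactly. Since $E[Xu^\top\eta]=-\sqrt r$,
$$E[\gamma XT]=E[\gamma_0Xu^\top\eta]+O(\gamma_\alpha m^{-1/2})=-\sqrt r\gamma_\alpha+O(\gamma_\alpha m^{-1/2}).$$
Substitution in (8) proves (a).

**Step 5: part (b).** Fix $m$. Step 3 gives $p\hat v/\gamma=|\mu|^2+2\mu^\top\eta+O_*(1)$, and Step 2 gives $\gamma=O_*(|\mu|^{-2})$. Multiplying the first relation by $\gamma/|\mu|^2$ and substituting it once into itself yields
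$$\gamma=\frac{p\hat v}{|\mu|^2}\Big(1-\frac{2\mu^\top\eta}{|\mu|^2}\Big)+O_*(|\mu|^{-4}).$$
Under normality, $\hat v$ is independent of $(X,\eta,u)$, with $E\hat v=1$ and $E\hat v^2=1+2/\nu$. Also $E[X\eta\mid u]=-\sqrt ru$ and $E(u^\top\mu)^2=|\mu|^2/p$. Therefore, up to $O(|\mu|^{-3})$,
$$E[\gamma^2T^2]=\frac{p(1+2/\nu)}{|\mu|^2},\qquad E[\gamma XT]=-\frac{\sqrt r(p-2)}{|\mu|^2}.$$
So (8) equals $r\{8-(p-4)(\nu-2)\}/(\nu|\mu|^2)+O(|\mu|^{-3})$. Finally, $|\mu|^2=p(t_\alpha-1)$. ∎

## E Proof of Theorem 4 and related claims

The conditional mean of $\hat\Delta_{FE}$ is the same for every allocation. Let $X$ be its deviation from that mean. Write $y=\mu+\eta$ with $\mu=H\alpha$, and let $g=a\,d^\top G_b(y)$. Since $y$ is independent of $\omega$ and $Ed=0$, we have $Eg=0$.

By independence of clusters, $E[X\eta\mid\omega]=Hh$, where $h_i=I_W^{-1}\sum_jx_{ij}\psi_i(j)$. Over a uniformly chosen slot, $\operatorname{Cov}(D_{ij},\bar D_{i\cdot})$ equals $\lambda_j(J-1)/(2J)$ in an SW design and $\lambda_j(J-1)/J$ in a PB design. Hence $E[d_ix_{ij}]$ is a fixed positive multiple of $\lambda_j-\bar\lambda$, and $E[h_id_i]$ is a fixed negative multiple of $\kappa_i$.

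For $l\ne i$, the mean of $d_l$ given the slot of cluster $i$ is $-d_i/(m-1)$. So with $f=-d$,
$$C=E[X\eta f^\top]=c\,H\operatorname{diag}(\kappa)H$$
for a constant $c>0$ that depends only on the design. Assumption A5 forces $\max_i\kappa_i>0$, and
$$\operatorname{tr}C-\frac{2\mu^\top C\mu}{|\mu|^2+b}\ge c\{(m-1)\bar\kappa-2\max_i\kappa_i\}\ge c\delta_0.$$
For $b\ge1$, Lemma 1 and the third-moment bound give
$$2E[Xg]+Eg^2\le\frac a{|\mu|^2+b}\big(-2c\delta_0+Kb^{-1/2}+Ka\big),$$
where $K$ depends only on the design and $K_0$. This is negative for large $b$ and small $a$. ∎

**Convex covariances in an SW design.** The coefficients $1/J-\lambda_j/\sum_l\lambda_l$ in $\kappa_i$ are the values of a strictly convex quadratic. They sum to zero and are symmetric about $(J+1)/2$, so they annihilate affine functions of $j$. The quadratic has two roots in $(1,J)$.

Interpolate $\psi_i$ linearly between integers, and subtract the affine function that agrees with it at those roots. By convexity, every term of the resulting sum for $\kappa_i$ is nonnegative. If both endpoint terms vanish, the convex difference vanishes at both endpoints and at an interior point, so $\psi_i$ is affine. Otherwise $\kappa_i>0$.

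**An error law under which fixed effects are admissible.** Take a constant effect and $\epsilon_{ij}=e_{i0}+e_{ij}-e_{i1}$, with all $e_{ij}$ independent $N(0,\sigma^2)$. The covariance matrix is positive definite and $\psi_i$ is constant, so $\kappa_i=0$. Moreover,
$$\operatorname{Cov}(Y_{ij},\hat\Delta_{FE}\mid\omega)=\sigma^2(x_{ij}-x_{i1})/I_W=\sigma^2(D_{ij}-\bar D_{\cdot j})/I_W.$$
This array equals $\sigma^2Q_\omega c$ for a vector $c$ that does not depend on $\omega$. So $\hat\Delta_{FE}$ is the GLS estimator, and $c_\omega=c$ for all $\omega$. By Theorem 1(a), it is admissible among all estimators in this model, for every $m$.
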